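# A 1.233-Approximation Algorithm for Convex Recoloring of Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

A coloring of a tree is *convex* if each color class is connected. In the *minimum convex recoloring problem* the input is a colored tree with non-negative vertex weights, and the task is to make the coloring convex by changing the colors of a lightest possible set of vertices. The problem comes from phylogenetics and is NP-hard even on paths. The best published approximation ratios are $2+\varepsilon$ for trees and $2$ for paths.

For every fixed $\varepsilon>0$ we give a randomized polynomial time algorithm for trees whose expected cost is at most $53/43+\varepsilon$ times the optimum. This yields a $1.233$-approximation with high probability. The weights, the degrees and the number of colors are unrestricted. The algorithm rounds one semidefinite relaxation in two different ways and returns the better result. The degree of its polynomial running time is $O(1/\varepsilon^2)$.

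## 1 Introduction

**Problem statement and motivation.** Let $T=(V,E)$ be a tree on $n$ vertices, let $C$ assign colors to some or all of its vertices, and let $w$ be a non-negative rational weight function on $V$. A coloring $C'$ of $V$ is *convex* if the vertices of each color induce a connected subgraph. The *cost* of $C'$ is the total weight of the colored vertices $v$ with $C'(v)\ne C(v)$. The *minimum convex recoloring problem* asks for a convex coloring of least cost. We denote this cost by $\mathrm{OPT}$.

In a phylogenetic tree the colors are the states of a character. Convexity says that each state evolved only once. The value $\mathrm{OPT}$ therefore measures how much of the data must be revised before the character agrees with the tree [14].

**Previous Results.** The problem is due to Moran and Snir [14], who proved that it is NP-hard on paths. In [13] they obtained ratio $2$ for paths and ratio $3$ for trees. Bar-Yehuda, Feldman and Rawitz [1] lowered the ratio for trees to $2+\varepsilon$, in time $O(n^2+n(1/\varepsilon)^24^{1/\varepsilon})$. They use the local ratio technique to reach an instance in which every vertex separates few colors, and then solve that instance exactly. Kammer and Tholey [10] extended the ratio $2+\varepsilon$ to graphs of bounded treewidth.

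Smaller ratios have been published for unit weights when each color occurs at most twice. For this case Lima and Wakabayashi [11] achieved $3/2$ on paths. Bar-Yehuda, Kutiel and Rawitz [2] achieved $3/2$ on general graphs and $5/4$ on paths. Linear relaxations have been developed for exact computation. See Chopra et al. [5], and see Lin, Moura and Leus [12] for a recent account of the literature.

**Our Results.** For every $\varepsilon\in(0,1)$ we compute, on any weighted colored tree, a random convex recoloring of expected cost at most
$$\left(\tfrac{53}{43}+\varepsilon\right)\mathrm{OPT}.$$
The running time is $n^{O(1/\varepsilon^2)}$ times a polynomial in the input length (Theorem 2). Since $53/43<1.2326$, repetition gives ratio $1.233$ with high probability. This improves on [1], and also on the ratios for paths in [2, 11, 13].

The exponent in the running time is very large, and we do not claim that the ratio is optimal. As a first step we give a simple deterministic $2$-approximation algorithm that uses $O(n^2)$ arithmetic operations (Theorem 1).

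The main algorithm first confines each color to some connected *regions*, so that each vertex lies in a bounded number of regions. It then solves a relaxation and rounds it twice.

The first rounding places disjoint subtrees in the regions, but it may use several regions of one color. Its worst case is a color with two equally heavy regions, each used independently with probability $1/2$. There it pays $5/4$ times the cost of the relaxation.

The second rounding is designed for this case. It gives each region a single Gaussian variable, attached to the weighted median of the region. Because paths in a tree are unique, all conflicts that threaten a vertex can be settled at one checkpoint on its path to the median. We show that a fixed average of the two roundings is good for every color.

Several ingredients come from earlier work. Bounding the number of relevant colors per vertex is the strategy of [1], although our reduction is different. Lifting a relaxation along a decomposition of logarithmic depth and sampling from the top down follows Gupta, Talwar and Witmer [9]; see also [4]. Resolving independent requests for one item is familiar from allocation problems [6]. Gaussian rounding originates with Goemans and Williamson [7]. Our thresholds amplify the fractional bias as in Charikar, Makarychev and Makarychev [3], and they are specified through Gaussian quantiles as in Raghavendra and Tan [16].

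**Overview.** Section 2 fixes notation. Section 3 presents a dynamic program and the $2$-approximation. Section 4 constructs the regions, and Section 5 describes the relaxation. The two roundings are analyzed in Sections 6 and 7 and combined in Section 8.

## 2 Preliminaries

### 2.1 Partial Colorings

We scale the weights to integers and give uncolored vertices weight zero. Let $W=w(V)$, and let $n_c\le n$ be the number of colors that occur. For $U\subseteq V$, let $w_c(U)$ be the weight of the vertices of $U$ whose original color is $c$. We identify a subtree with its vertex set and allow it to be empty.

A *solution* is a family $(S_c)$ of pairwise disjoint subtrees, one for each color. Its *gain* is $\sum_c w_c(S_c)$, and its *cost* is $W$ minus its gain. As in [1, 13], it suffices to work with solutions.

**Observation 1.** *The minimum cost of a solution is $\mathrm{OPT}$. Every solution can be completed to a convex coloring without increasing its cost.*

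Indeed, the color classes of a convex coloring form a solution. Conversely, we can repeatedly give an uncovered vertex the color of a covered neighbor. If nothing is covered, we use one color throughout.

### 2.2 Separators and Paths

Fix a root of $T$. Let $T(u)$ be the subtree consisting of $u$ and its descendants, and let $[u,v]$ be the path between $u$ and $v$. The *top* of a nonempty subtree is its vertex nearest the root.

**Observation 2.** *If two subtrees intersect, then one of them contains the top of the other.*

This holds because both tops are ancestors of a common vertex, so the lower top lies between that vertex and the higher top.

**Observation 3.** *For a tree with non-negative weights and an integer $h\ge2$, there is a set of at most $h-1$ vertices whose removal leaves components that each carry at most a $1/h$ fraction of the weight.*

To find the set, repeatedly select a lowest vertex whose remaining subtree carries more than this fraction, and discard that subtree. The case $h=2$ gives a *median*, that is, a vertex whose removal leaves components of at most half the weight.

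## 3 Dynamic Programming Algorithm

In the *anchored problem* we are given a set $\Lambda$ of labels. Each label $\ell$ has an anchor $a(\ell)\in V$ and a profit function $\pi_\ell:V\to\mathbb Z_{\ge0}$. We must choose pairwise disjoint subtrees $S_\ell$, each of which is empty or contains $a(\ell)$. The goal is to maximize $\sum_\ell\pi_\ell(S_\ell)$.

**Lemma 1.** *The anchored problem can be solved with $O(n(|\Lambda|+1))$ arithmetic operations.*

*Proof.* Assign to each vertex either a label or a blank of profit zero. The assignment is feasible exactly when, for each vertex $u$ with a label $\ell$ and $u\neq a(\ell)$, the neighbor of $u$ toward $a(\ell)$ also has label $\ell$.

Let $f(u,\ell)$ be the best profit in $T(u)$ when $u$ is assigned $\ell$ and this condition is enforced on the edges of $T(u)$. Let $f^*(u)$ be the maximum of $f(u,\ell)$ over the blank and the labels anchored in $T(u)$. Then
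$$f(u,\ell)=\pi_\ell(u)+\sum_{u'\text{ child of }u}\begin{cases}f(u',\ell)&\text{if $\ell$ is anchored in }T(u'),\\ \max\{f(u',\ell),f^*(u')\}&\text{otherwise.}\end{cases}$$
The optimum is the value of $f^*$ at the root. ∎

**Theorem 1.** *A solution of cost at most $2\,\mathrm{OPT}$ can be found deterministically with $O(n\cdot n_c)$ arithmetic operations.*

*Proof.* Use the colors as labels, with profits $w_c$, and anchor $c$ at a median with respect to $w_c$. Suppose that the subtree $S_c$ of an optimal solution misses this median. Then $w_c(S_c)\le w_c(V)/2$, so replacing $S_c$ by the empty set at most doubles the cost paid for $c$. Hence some anchored solution costs at most $2\,\mathrm{OPT}$, and Lemma 1 applies. ∎

## 4 Thin Lists

**Definition 1.** *A* list system *consists of a set $L_c\subseteq V$ for each color $c$. It is $k$-thin if every vertex belongs to at most $k$ of these sets. A solution* respects *the system if $S_c\subseteq L_c$ for all $c$. The least cost of such a solution is denoted by $\mathrm{OPT}_L$.*

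**Lemma 2.** *For every integer $h\ge2$, an $(h^2+1)$-thin list system with $\mathrm{OPT}_L\le(1+4/h)\mathrm{OPT}$ can be computed in time polynomial in $h$ and the input length.*

*Proof.* Let $(S_c^0)$ be the solution from Theorem 1. Let $X_c$ be the set of vertices of original color $c$ outside $S^0_c$, and let $X=\bigcup_cX_c$. Then $w(X)\le2\,\mathrm{OPT}$. By Observation 3, choose a set $N_c$ of at most $h-1$ vertices such that every component of $T-N_c$ contains at most $w(X_c)/h$ of the weight of $X_c$.

For each $v\in X_c$ create a *request* $(v,t)$, of weight $w(v)$, for every $t\in N_c$. If $S^0_c\neq\emptyset$, also create the request $(v,t)$ in which $t$ is the vertex of $S^0_c$ nearest to $v$. The requests have total weight at most $h\,w(X)$. Initially all requests are open and $L_c=S^0_c$.

Perform $h^2$ rounds. In each round, solve the anchored problem whose labels are the pairs $(c,t)$, with $t\in V$ as the anchor. The profit of $v$ under $(c,t)$ is $w(v)$ if $C(v)=c$ and $(v,t)$ is an open request, and it is zero otherwise. Add the subtree of each label $(c,t)$ to $L_c$, and close the requests whose profit was collected.

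A round adds each vertex to at most one list, so the final system is $(h^2+1)$-thin. A closed request $(v,t)$ satisfies $[v,t]\subseteq L_{C(v)}$. The optima of successive rounds do not increase, and they sum to at most $h\,w(X)$. Consequently, the anchored problem defined by the requests still open at the end has optimum at most $w(X)/h$.

Let $(S^*_c)$ be an optimal solution. We shrink each $S^*_c$ to a subtree of $L_c$.

1. Suppose that $S^*_c$ meets $S^0_c$. For $v\in X_c\cap S_c^*$ let $t(v)$ be the vertex of $S^0_c$ nearest to $v$. Then $[v,t(v)]\subseteq S^*_c$. Keep $S^*_c\cap S^0_c$, together with the paths $[v,t(v)]$ whose requests are closed.
2. Suppose that $S^*_c$ misses $S^0_c$ but contains some $t\in N_c$. Put $t(v)=t$ for all $v\in X_c\cap S^*_c$, and keep the union of the paths $[v,t]$ whose requests are closed.
3. Otherwise keep nothing. This loses at most $w(X_c)/h$.

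The result is a solution that respects the lists. In the first two cases we can lose only vertices $v$ whose request $(v,t(v))$ is open. Group the paths of these requests by the label $(C(v),t(v))$. Each group forms a subtree containing its anchor.

Groups of different colors are disjoint because the $S^*_c$ are disjoint. Two groups of one color arise only in the first case. They are disjoint because $t(v)$ is the nearest vertex of $S^0_c$ for every vertex of $[v,t(v)]$. Thus the groups are feasible for the final anchored problem, and their requests weigh at most $w(X)/h$. The total loss is at most $2w(X)/h\le4\,\mathrm{OPT}/h$. ∎

## 5 The Relaxation

Fix a $k$-thin list system. A *region of color $c$* is a component of $T[L_c]$. Regions of different colors are regarded as distinct even if they have the same vertices. For a region $R$ of color $c$, write $w_R$ for $w_c$ restricted to $R$, and put $W_R=w_R(R)$.

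A *packing* is a family of pairwise disjoint subtrees $S_R\subseteq R$. The solutions that respect the lists are the packings with at most one nonempty subtree of each color.

### 5.1 Encoding a Packing

Replace every vertex $v$ by a path of $\max\{1,\deg v\}$ copies, and attach the edges at $v$ to distinct copies. The resulting tree $\hat T$ has maximum degree at most three and at most $2n$ vertices, which we call *nodes*. Let $\hat R$ be the subtree formed by the copies of the vertices of $R$.

A *state* of a node $u$ gives a symbol to each region $R$ with $u\in\hat R$. The symbol is *empty*, *in*, or a pointer to a neighbor of $u$ in $\hat R$. A node has at most $5^k$ states. We impose three rules.

- At each node, at most one region is *in*.
- On each edge of $\hat R$, the symbols of $R$ satisfy one of the following: both are *empty*; both are *in*; or neither is *empty* and exactly one end points to the other.
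- Adjacent copies of the same vertex agree on whether $R$ is *in*.

**Lemma 3.** *Packings correspond to assignments of states that obey the rules. The subtree $S_R$ consists of the vertices whose copies are* in *for $R$. The symbol of $R$ at any one node of $\hat R$ determines whether $S_R$ is empty.*

*Proof.* Given a packing, mark $R$ *empty* throughout if $S_R=\emptyset$. Otherwise mark the copies of $S_R$ *in*, and let the other nodes of $\hat R$ point toward them. This obeys the rules.

Conversely, the second rule implies that $R$ is *empty* at all nodes of $\hat R$ or at none. In the latter case, the pointers are in bijection with the edges of $\hat R$ that do not have both ends *in*. Since $\hat R$ has one more node than it has edges, the same holds for the forest induced by the *in* nodes. That forest is therefore a nonempty tree. By the third rule it consists of the copies of a subtree of $T$. By the first rule these subtrees are disjoint. ∎

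### 5.2 The Linear Constraints

Let $D$ be a centroid decomposition of $\hat T$. Its root is a median of $\hat T$ under unit weights, and the subtrees of the root are built recursively on the remaining components. The depth of $D$ is $O(\log n)$.

Every connected set of nodes has a member that is an ancestor in $D$ of all the others. Let $u_R$ be this member for $\hat R$. In particular, every edge of $\hat T$ joins a node to one of its ancestors. Write $D(u)$ for the subtree of $D$ rooted at $u$.

Let $\Omega_u$ be the set of assignments of states to $u$ and its ancestors that satisfy two conditions:

- they obey all rules involving only these nodes;
- they do not give symbols other than *empty* to two different regions of the same color.

Then $|\Omega_u|=n^{O(k)}$. Let $\Omega(R)$ consist of the members of $\Omega_{u_R}$ in which $R$ is not *empty* at $u_R$. We write $\alpha'\sqsupseteq\alpha$ if $\alpha'$ extends or equals $\alpha$.

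There is a variable $z(\alpha)\ge0$ for each node $u$ and each $\alpha\in\Omega_u$. The variables at the root sum to one. For every $u$ and $\alpha\in\Omega_u$ we require
$$\sum_{\alpha'\in\Omega_{u'},\ \alpha'\sqsupseteq\alpha}z(\alpha')=z(\alpha)\qquad\text{for each child $u'$ of $u$ in $D$},\tag{1}$$
$$\sum_{\substack{R\text{ of color }c\\u_R\in D(u)}}\ \ \sum_{\alpha'\in\Omega(R),\ \alpha'\sqsupseteq\alpha}z(\alpha')\le z(\alpha)\qquad\text{for each color }c.\tag{2}$$

These variables define a *random packing*. Sample an assignment at the root according to $z$. Given the assignment $\alpha$ at a node, extend it independently at each child, choosing $\alpha'$ with probability $z(\alpha')/z(\alpha)$. Each $\alpha$ then occurs with probability $z(\alpha)$. All rules hold, so Lemma 3 gives a packing $(S_R)$. The quantities
$$x_R=\Pr[S_R\ne\emptyset],\qquad x_{R,v}=\Pr[v\in S_R]$$
are each determined by the state of one node, so they are linear in $z$. The definition of a packing and (2) at the root give
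$$x_{R,v}\le x_R,\qquad\sum_{R\ni v}x_{R,v}\le1,\qquad\sum_{R\text{ of color }c}x_R\le1.\tag{3}$$
The objective is to maximize $\Gamma=\sum_RG_R$, where $G_R=\sum_{v\in R}w_R(v)x_{R,v}$.

### 5.3 The Semidefinite Constraints

Let $r_R$ be a median of $R$ with respect to $w_R$. We add variables $m_{R,v}$ for $v\in R$. We also add a symmetric matrix $M$ indexed by the regions, with unit diagonal and entries in $[-1,1]$. We require $M\succeq0$, together with
$$-1\le m_{R,v}\le x_{R,v},\qquad m_{R,v}\le m_{R,v'}\quad\text{for }v'\in[r_R,v],\tag{4}$$
$$\sum_{v\in R}w_R(v)m_{R,v}\ge2G_R-x_RW_R,\tag{5}$$
$$M_{R,R'}\le1-2(m_{R,v}+m_{R',v})\quad\text{for }R\ne R',\ v\in R\cap R',\tag{6}$$
$$M_{R,R'}\le1-2(m_{R,r_R}+m_{R',r_{R'}})\quad\text{for }R\neq R'\text{ of the same color}.\tag{7}$$

**Lemma 4.** *Every solution that respects the lists gives a feasible point whose objective value is its gain.*

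*Proof.* Let $z$ indicate the states of the corresponding packing. Then (1) and (2) hold.

If $r_R\in S_R$, put $\xi_R=1$, and put $m_{R,v}=1$ for $v\in S_R$ and $m_{R,v}=-1$ otherwise. If $r_R\notin S_R$, put $\xi_R=-1$ and $m_{R,v}=0$ for all $v$. Let $M=\xi\xi^{\mathsf T}$. Constraint (4) follows from the connectivity of $S_R$.

Constraint (5) is an equality if $S_R$ is empty or contains $r_R$. Otherwise its left side is $0$ and its right side is $2w_R(S_R)-W_R$. This is at most $0$ because $r_R$ is a median.

In (6), if $\xi_R=\xi_{R'}$, then the sum in parentheses is at most $0$, since $v$ lies in at most one of the two subtrees. If $\xi_R\ne\xi_{R'}$, the sum is at most $1$. Either way the constraint holds. The same check proves (7), where $\xi_R=\xi_{R'}=1$ cannot occur. ∎

We need only an approximation to the condition $M\succeq0$. Put $\delta=10^{-5}$.

**Lemma 5.** *In time $n^{O(k)}$ times a polynomial in the input length, we can find a rational point that satisfies all the linear constraints and has $M+\delta I\succeq0$ and $W-\Gamma\le\mathrm{OPT}_L$.*

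*Proof.* For an integer $\Gamma_0$, consider the polytope given by the linear constraints and $\Gamma\ge\Gamma_0$. If it is nonempty, the ellipsoid method [8] finds a point in it that maximizes the concave function $\lambda_{\min}(M)$ up to an additive error $\delta/2$. Computing $\lambda_{\min}$ to sufficient precision, we accept the point if its value is at least $-\delta/2$ and reject it if its value is below $-\delta$. In between, either answer is allowed.

By Lemma 4, every $\Gamma_0\le W-\mathrm{OPT}_L$ is accepted. Binary search finds an accepted $\Gamma_0$ whose successor is rejected or exceeds $W$. The corresponding point is as required. ∎

We fix this point for the rest of the paper.

## 6 Top-Down Rounding

The first rounding samples the random packing of Section 5.2. Each color keeps the subtree $S_R$ of largest weight $w_R(S_R)$ among its regions. The next lemma limits how often several regions of one color are useful at once.

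**Lemma 6.** *Let $R_1,\dots,R_j$ be distinct regions of one color. Let $F_i$ be an event that is determined by $S_{R_i}$ and implies $S_{R_i}\ne\emptyset$, and let $p_i=\Pr[F_i]$.*

1. *If $j=2$, then $\Pr[F_1\cap F_2]\le b^2p_1+(1-b)^2p_2$ for every real $b$.*
2. *If $j\ge3$, then $\Pr[F_1\cup\dots\cup F_j]\ge\frac2j(p_1+\dots+p_j)$.*

*Proof.* Write $u_i=u_{R_i}$. These nodes are distinct, and $F_i$ depends only on states in $D(u_i)$. If $u_i$ is an ancestor of $u_{i'}$ with $i\neq i'$, then $F_i$ and $F_{i'}$ are disjoint, by the definition of $\Omega_{u_{i'}}$.

For the first claim, let $u$ be the lowest common ancestor of $u_1$ and $u_2$ in $D$. Condition on the assignment $\alpha\in\Omega_u$, and put $a_i=\Pr[F_i\mid\alpha]$. Constraint (2) gives $a_1+a_2\le1$. If $u\in\{u_1,u_2\}$, the events are disjoint. Otherwise they depend on different child subtrees and are conditionally independent. The identity
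$$\bigl(b^2a_1+(1-b)^2a_2\bigr)(a_1+a_2)-a_1a_2=\bigl(ba_1-(1-b)a_2\bigr)^2$$
gives $a_1a_2\le b^2a_1+(1-b)^2a_2$. Averaging over $\alpha$ proves the claim. It also proves the claim conditioned on the assignment at any ancestor of $u$, or at $u$ itself.

Now let $j=3$. Let $u$ be the lowest common ancestor of the three nodes, and condition on $\alpha\in\Omega_u$. After renumbering, either $u=u_1$, or $u_1$ is the only one of the three in its child subtree. Thus $F_1$ is either disjoint from $F_2\cup F_3$ or conditionally independent of it.

Put $a=\Pr[F_1\mid\alpha]$ and $a'=\Pr[F_2\mid\alpha]+\Pr[F_3\mid\alpha]$. Then $a+a'\le1$ by (2). The first claim with $b=1/2$ gives $\Pr[F_2\cup F_3\mid\alpha]\ge3a'/4$. Therefore
$$\Pr[F_1\cup F_2\cup F_3\mid\alpha]-\tfrac23(a+a')\ \ge\ a+\tfrac34(1-a)a'-\tfrac23(a+a')\ =\ \frac{4a+a'-9aa'}{12}.$$
The numerator is at least $(4a+a')(a+a')-9aa'=(2a-a')^2\ge0$. This settles $j=3$. For $j>3$, apply this case to the three most likely events. ∎

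## 7 Gaussian Rounding

Let $\varphi$ be the standard normal density, and let $Q(t)=\int_t^\infty\varphi$. Define
$$g(m)=\min\Bigl\{1,\max\Bigl\{0,\frac{7m-2}{3}\Bigr\}\Bigr\}.$$
The second rounding proceeds as follows.

1. Sample a centered Gaussian vector $(Z_R)$ with covariance matrix $(M+\delta I)/(1+\delta)$.
2. For each region $R$, let $P_R=\{v\in R: Q(Z_R)<g(m_{R,v})\}$.
3. The *checkpoint* of $v$ in $R$ is the top of the path $[r_R,v]$. Say that $v$ *survives* in $R$ if $v\in P_R$ and its checkpoint lies in no $P_{R'}$ with $R'\ne R$.
4. Let $S'_R$ be the union of the paths $[r_R,v]$ over the vertices that survive in $R$. Each color keeps the subtree $S'_R$ of largest weight $w_R(S'_R)$ among its regions.

Each $Z_R$ is standard normal, so $\Pr[v\in P_R]=g(m_{R,v})$. The correlation of $Z_R$ and $Z_{R'}$ is at most $M_{R,R'}+\delta$. By (4), $v\in P_R$ implies $[r_R,v]\subseteq P_R$.

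**Observation 4.** *The family $(S'_R)$ is a packing.*

Indeed, suppose that paths selected for two different regions intersect. By Observation 2, one of them contains the top of the other. This contradicts the survival condition.

**Lemma 7.** *Let $m,m'>2/7$ and $m+m'\le1$. Let $Z,Z'$ be jointly normal, with mean zero, variance one and correlation at most $1-2(m+m')+\delta$. Then*
$$\Pr\bigl[Q(Z)<g(m),\ Q(Z')<g(m')\bigr]\le\min\Bigl\{g(m)g(m'),\ \frac1{30}\Bigr\}.$$

*Proof.* Put $s=1-m-m'\in[0,3/7)$. Both $m$ and $m'$ lie in $(2/7,5/7)$, so $g(m)+g(m')=1-7s/3$. Choose $\theta,\theta'$ with $Q(\theta)=g(m)$ and $Q(\theta')=g(m')$. Let $P(\rho)$ be the probability that $Z>\theta$ and $Z'>\theta'$ when the correlation is $\rho$.

By Plackett's identity [15], $P'(\rho)$ is the joint density at $(\theta,\theta')$. Hence
$$0\le P'(\rho)\le\frac1{2\pi\sqrt{1-\rho^2}}.$$
The correlation is at most $2s-1+\delta<0$, so the probability is at most $P(0)=g(m)g(m')$. Moreover, increasing $\rho$ by $\delta$ increases $P$ by at most $\arccos(1-\delta)/(2\pi)<0.001$. It remains to prove $P(2s-1)<0.031$.

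If $s=0$, then $Z'=-Z$ and $\theta'=-\theta$, so this probability is zero. Suppose that $s>0$. The interval $(-\theta',\theta)$ has Gaussian measure $7s/3$, and therefore
$$\theta+\theta'\ge\tfrac73\sqrt{2\pi}\,s.$$
At correlation $2s-1$, the variables $X=Z+Z'$ and $Y=Z-Z'$ are independent, with variances $4s$ and $4(1-s)$. Given $X$, the event requires $2\theta-X<Y<X-2\theta'$. This interval has length $2(X-\theta-\theta')^+$.

Put
$$\psi(\tau)=\varphi(\tau)-\tau Q(\tau),\qquad \tau=\tfrac73\sqrt{\pi s/2}.$$
Note that $\psi(\tau)=\mathbb E(N-\tau)^+$ for a standard normal $N$. Bounding the density of $Y$ by its maximum, we obtain
$$P(2s-1)\le\frac{\mathbb E(X-\theta-\theta')^+}{\sqrt{2\pi(1-s)}}\le\frac{2\sqrt s\,\psi(\tau)}{\sqrt{2\pi(1-s)}}=\frac6{7\pi}\cdot\frac{\tau\psi(\tau)}{\sqrt{1-s}}.\tag{8}$$

The derivative of $\tau\psi(\tau)$ is $\varphi(\tau)-2\tau Q(\tau)$. The ratio
$$\frac{\tau Q(\tau)}{\varphi(\tau)}=\int_0^\infty e^{-y-y^2/(2\tau^2)}\,dy$$
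increases from $0$ to $1$. So $\tau\psi(\tau)$ increases up to a point $\tau^*$ and decreases afterward. The values $\varphi(0.62)<0.3292$ and $Q(0.62)>0.2676$ show that $\tau^*<0.62$. Since $\tau\varphi(\tau)$ increases on $[0,1]$,
$$\tau\psi(\tau)\le\tau^*\varphi(\tau^*)/2\le0.31\,\varphi(0.62)<0.103.$$

If $\tau\le1$, then $s=18\tau^2/(49\pi)<0.12$, and (8) is at most $0.273\cdot0.103/0.938<0.031$. If $\tau>1$, then $\tau\psi(\tau)\le\psi(1)<0.084$. Using $s<3/7$, we find that (8) is at most $0.273\cdot0.084/0.755<0.031$. ∎

**Lemma 8.** *If $m_{R,v}\ge5/7$, then $v$ survives in $R$ with probability one. If $2/7<m_{R,v}<5/7$, then it survives with probability at least $\frac73(m_{R,v}-\frac3{10})$.*

*Proof.* Let $\bar v$ be the checkpoint of $v$. By (4), $m_{R,\bar v}\ge m_{R,v}>2/7$. By (3) and (4), the positive values among the $m_{R',\bar v}$ sum to at most one. Call a region $R'\ne R$ containing $\bar v$ a *rival* if $m_{R',\bar v}>2/7$. Only a rival can have $\bar v\in P_{R'}$, and there are at most two rivals.

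If $m_{R,v}\ge5/7$, then there is no rival and $g(m_{R,v})=1$. This proves the first claim.

In the remaining case, $v$ survives with probability at least
$$g(m_{R,v})-\sum_{\text{rivals }R'}\Pr[\bar v\in P_R\cap P_{R'}].$$
Constraint (6) lets us apply Lemma 7 to each term. With at most one rival, the sum is at most $1/30$.

With two rivals, the three values of $g$ at $\bar v$ sum to at most $(7-6)/3=1/3$. Writing $g_0=g(m_{R,\bar v})$, the product bound of Lemma 7 shows that the sum is at most $g_0(1/3-g_0)\le1/36$.

Finally, $(7m-2)/3-1/30=\frac73(m-\frac3{10})$. ∎

We now replace these bounds by linear ones. For $x\in[0,1]$ define
$$\gamma(x)=\begin{cases}0&x\le3/10,\\7/3&3/10<x\le39/70,\\2/(x+3/10)&39/70<x\le9/10,\\10/7&x>9/10,\end{cases}\qquad\quad B(x,p)=\gamma(x)\Bigl(2p-x-\frac3{10}\Bigr).$$
Inspection of the four ranges gives
$$0\le\gamma(x)\le\tfrac73,\qquad\gamma(x)\bigl(x+\tfrac3{10}\bigr)\le2,\qquad\max\bigl\{0,\tfrac{10}7\bigl(x-\tfrac3{10}\bigr)\bigr\}\le\gamma(x)\bigl(x-\tfrac3{10}\bigr)\le1.\tag{9}$$

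**Lemma 9.** *Every region $R$ satisfies*
$$\mathbb E\,w_R(S'_R)\ge\gamma(x_R)\bigl(2G_R-(x_R+\tfrac3{10})W_R\bigr).$$
*For two distinct regions $R,R'$ of the same color, the probability that $S'_R$ and $S'_{R'}$ are both nonempty is at most $1/30$.*

*Proof.* We claim that every $v\in R$ survives with probability at least $\gamma(x_R)(m_{R,v}-\frac3{10})$. If $m_{R,v}\le3/10$, this bound is not positive. Otherwise it follows from Lemma 8, from (9), and from $m_{R,v}\le x_R$. Multiplying by $w_R(v)$, summing over $v$ and applying (5) proves the first statement.

If both subtrees are nonempty, then $r_R\in P_R$ and $r_{R'}\in P_{R'}$. This has probability zero unless both $m_{R,r_R}$ and $m_{R',r_{R'}}$ exceed $2/7$. Their sum is at most $x_R+x_{R'}\le1$, so (7) and Lemma 7 give the second statement. ∎

## 8 $(53/43+\varepsilon)$-approximation Algorithm

> **Algorithm 1: CR-SDP**$(T,C,w,\varepsilon)$
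>
> 1. Compute a solution $S^0$ by Theorem 1.
> 2. Compute a list system by Lemma 2, with $h=\lceil7/\varepsilon\rceil$.
> 3. Solve the relaxation by Lemma 5.
> 4. Compute $S^1$ by top-down rounding and $S^2$ by Gaussian rounding.
> 5. Complete the cheapest of $S^0,S^1,S^2$ to a convex coloring, and return it.

We average the two roundings with weights $38/43$ and $5/43$. The following inequality is the reason for this choice.

**Lemma 10.** *Let $j\ge1$, let $0\le p_i\le x_i$ for $1\le i\le j$, and suppose that $\sum_ix_i\le1$. Put $s=\sum_ip_i$ and $B_i=B(x_i,p_i)$. Let $\beta=B_1$ if $j=1$, and let $\beta=B_1+B_2-1/30$ otherwise. Suppose that a number $q$ satisfies the following:*

- *$q=s$ if $j=1$;*
- *$q\ge s-b^2p_1-(1-b)^2p_2$ for all real $b$ if $j=2$;*
- *$q\ge2s/j$ if $j\ge3$.*

*Then $38q+5\beta\ge53s-10j$.*

*Proof.* Put $\Delta=38q+5\beta-53s+10j$. We use two bounds on $B$, both for $0\le p\le x\le1$:
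$$5B(x,p)\ge15p-10,\tag{10}$$
$$5B(x,p)\ge\tfrac{35}3\bigl(2p-y-\tfrac3{10}\bigr)\qquad\text{whenever }x\le y\le\tfrac{39}{70}.\tag{11}$$
Both sides of (10) are affine in $p$, so it suffices to check $p=0$ and $p=x$. These cases follow from (9) and from $\frac{10}7(x-\frac3{10})\ge3x-2$. Inequality (11) is immediate if $x>3/10$. Otherwise its left side is zero and its right side is not positive.

**One region.** For $j=1$, the claim is (10).

**At least three regions.** By (9), $5B_i\ge-\frac{70}3(x_i-p_i)$. Also $(x_1-p_1)+(x_2-p_2)\le1-s$. For $j\ge3$ we have $53-76/j>70/3$, and hence
$$\Delta\ge10j-\tfrac16-\bigl(53-\tfrac{76}j\bigr)s-\tfrac{70}3(1-s)\ge10j+\tfrac{76}j-53-\tfrac16.$$
This is positive, since $10j+76/j\ge166/3$ for $j\ge3$.

**Two regions.** By symmetry, assume that $x_1\ge x_2$. For every $b$,
$$\Delta\ge\tfrac{119}6+5B_1+5B_2-(15+38b^2)p_1-\bigl(15+38(1-b)^2\bigr)p_2.\tag{12}$$

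*Case 1: $x_1\le39/70$.* Take $b=1/2$, and apply (11) to each region with $y=x_i$. Since $x_1+x_2\le1$,
$$\Delta\ge\tfrac{119}6+\tfrac{35}3\bigl(2s-\tfrac85\bigr)-\tfrac{49}2s=\tfrac76(1-s)\ge0.$$

*Case 2: $x_1>9/10$.* Here $p_2<1/10$ and $B_2=0$. Taking $b=0$ and using (10) gives $\Delta\ge\frac{59}6-53p_2>0$.

*Case 3: $39/70<x_1\le9/10$.* Put $y=1-x_1\in[1/10,31/70)$, and take
$$b=0.11+0.8y\in[0.19,0.465].$$
Then $5B_1=16p_1/(1.15-b)-10$.

We claim that $(15+38b^2)(1.15-b)\le16$ on this interval. The derivative of the left side is $-114b^2+87.4b-15$. It is concave and is positive at $0.465$. So on the interval it can change sign only from negative to positive, and the maximum is attained at an endpoint. The values at the endpoints are below $15.72$ and $15.91$, which proves the claim.

The coefficient of $p_1$ in (12) is therefore non-negative, and
$$\Delta\ge\tfrac{59}6+5B_2-\bigl(15+38(0.89-0.8y)^2\bigr)p_2.\tag{13}$$
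Define
$$H(y)=\tfrac{19}3-\tfrac{10}3y-38y(0.89-0.8y)^2.$$
On $[0.3,0.45]$ we have $H''(y)=38(2.848-3.84y)>0$. Direct evaluation gives $H(0.44)>0.027$ and $0<H'(0.44)<0.061$. The tangent at $0.44$ then shows that
$$H(y)\ge0.027-0.061\cdot0.14>0\qquad\text{on }[0.3,0.45].$$

Recall that $p_2\le x_2\le y$. If $y\ge0.3$, apply (11) to $B_2$ in (13). The resulting bound is affine in $p_2$. At $p_2=0$ it equals $\frac{59}6-\frac{35}3(y+\frac3{10})>0$, and at $p_2=y$ it equals $H(y)>0$.

If $y<0.3$, then $B_2=0$. The function $y(0.89-0.8y)^2$ increases on $[0,0.3]$, so (13) gives $\Delta\ge H(0.3)>0$. ∎

**Theorem 2.** *For every $\varepsilon\in(0,1)$ and every colored tree with non-negative rational weights, Algorithm CR-SDP returns a convex recoloring of expected cost at most $(53/43+\varepsilon)\mathrm{OPT}$. It runs in time $n^{O(1/\varepsilon^2)}$ times a polynomial in the input length.*

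*Proof.* Feasibility follows from Lemma 3 and Observations 1 and 4. The running time follows from Lemmas 2 and 5, with $k=h^2+1$.

Fix a color $c$. Number its regions $R_1,R_2,\dots$ so that $W_1\ge W_2\ge\cdots$, where an index $i$ abbreviates $R_i$. Let $a_c$ and $b_c$ be the expected gains of color $c$ in $S^1$ and $S^2$, respectively. We show that
$$38a_c+5b_c\ge53\sum_iG_i-10\,w_c(V).\tag{14}$$
This is trivial if $c$ has no region, so suppose that it has at least one.

For $0\le t<W_1$, let $j(t)$ be the number of indices $i$ with $W_i>t$. Let $F_i(t)$ be the event that $w_{R_i}(S_{R_i})>t$ in the random packing, and let $p_i(t)$ be its probability. Then $p_i(t)\le x_i$, and $p_i(t)=0$ for $i>j(t)$. Put $q(t)=\Pr[\bigcup_iF_i(t)]$. We have
$$a_c=\int_0^{W_1}q(t)\,dt,\qquad G_i=\int_0^{W_i}p_i(t)\,dt,\qquad\sum_iW_i=\int_0^{W_1}j(t)\,dt.$$
By (3) and Lemma 6, the hypotheses of Lemma 10 hold for every $t$. Let $\beta(t)$ be the quantity defined in that lemma.

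In the Gaussian rounding, color $c$ gains at least the larger of $w_{R_1}(S'_{R_1})$ and $w_{R_2}(S'_{R_2})$. The smaller of these two numbers is at most $W_2$, and it is zero unless both subtrees are nonempty. Lemma 9 therefore gives
$$b_c\ge\sum_{i=1}^2\int_0^{W_i}B(x_i,p_i(t))\,dt-\frac{W_2}{30}=\int_0^{W_1}\beta(t)\,dt,$$
where the terms for $R_2$ are omitted if there is only one region. Integrating Lemma 10 over $t$ and using $\sum_iW_i\le w_c(V)$ proves (14).

Summing (14) over the colors, we obtain
$$38\,\mathbb E[\mathrm{cost}(S^1)]+5\,\mathbb E[\mathrm{cost}(S^2)]\le43W-53\Gamma+10W=53(W-\Gamma).$$
By Lemmas 5 and 2, the cheaper of the two solutions has expected cost at most $\frac{53}{43}(1+4/h)\mathrm{OPT}$.

It remains to account for finite precision. The roundings compare their random values with polynomially many thresholds. They can therefore be simulated within the stated time, using random bits, up to total variation distance $1/h$. The output never costs more than $S^0$, so this error adds at most $2\,\mathrm{OPT}/h$ to the expectation. Altogether the expected cost is at most
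$$\Bigl(\frac{53}{43}\Bigl(1+\frac4h\Bigr)+\frac2h\Bigr)\mathrm{OPT}\le\Bigl(\frac{53}{43}+\frac7h\Bigr)\mathrm{OPT}\le\Bigl(\frac{53}{43}+\varepsilon\Bigr)\mathrm{OPT}.\qquad∎$$

**Corollary 1.** *There is a randomized polynomial time algorithm for weighted trees that always returns a convex recoloring, and whose output costs at most $1.233\,\mathrm{OPT}$ with probability at least $1-2^{-n}$.*

*Proof.* If $\mathrm{OPT}=0$, then $S^0$ is optimal. Otherwise take $\varepsilon=10^{-4}$, so that the expected ratio is below $1.2327$. By Markov's inequality, one run achieves ratio $1.233$ with probability at least $2\cdot10^{-4}$. Return the best of $O(n)$ independent runs. ∎
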